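\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\egaldef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{Best-effort networks: asymptotic optimality of max-min fairness\\
in homogeneous networks with long, weakly overlapping routes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study document transfer times in best-effort networks, with Poisson
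arrivals and arbitrary document sizes of finite mean $\sigma$, as the
number $L$ of links on a route tends to infinity. Routes are assumed
to overlap weakly: two random routes through a link share $L^{o(1)}$
links on average. This holds for symmetrical traffic on hypercubes,
butterflies and three-dimensional tori. When all routes have $L$ links
and all links have capacity $C$ and a fixed load $\rho<1$, we prove
that the mean transfer time, under max-min fairness and under the min
policy, is asymptotic to
\[
 \frac{\sigma\log L}{C\,(\rho-1-\log\rho)}.
\]
We then prove that no policy does better to first order, even if it
knows all sizes and all future arrivals. Moreover, a policy which
attains this value must serve almost all documents present at almost
the same rate. For unequal capacities and loads, kept within fixed
bounds, we obtain an asymptotic dimensioning rule of Erlang type. It
is sufficient when applied to all links, and necessary on all but a
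vanishing fraction of them.
\end{abstract}

\noindent\textbf{Keywords:} best-effort service, max-min fairness, min
policy, optimal scheduling, effective bandwidth, insensitivity.

\section{Introduction}

A document sent across a best-effort network competes for bandwidth on
every link of its route, against a number of other transfers which
changes at random. Two questions arise for anyone who has to run such
a network. How long does a transfer take when bandwidth is shared
fairly? And how much could be gained by sharing it in some other way?

Both answers are known for a single link of capacity $C$ and load
$\rho$. Fair sharing gives the mean transfer time $\sigma/(C(1-\rho))$,
whatever the distribution of document sizes. This is far from optimal:
with exponential sizes, priority to the shortest remaining document
gains a factor of order $\log(1/(1-\rho))$ in heavy traffic, see
Bansal~\cite{Ban}.

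Much less is known when a route crosses several bottlenecks. Stability
of max-min fairness under the natural load conditions was proved by de
Veciana et al.~\cite{VLK} for exponential sizes, and by
Bramson~\cite{Bra} for sizes with more than two moments. Stationary
bounds for $\alpha$-fair policies are given by Shah et al.~\cite{STZ},
and heavy traffic bounds for weighted proportional fairness by Wang et
al.~\cite{WMSY}; these concern a fixed network. For balanced fairness,
Bonald and Prouti\`ere~\cite{BP} obtain an upper bound which holds for
every topology and size distribution, and which is linear in the route
length $L$. On the scheduling side, Verloop et al.~\cite{VBN} show that
priorities based on size can make a network unstable.

The work closest to ours is that of Fayolle, de La Fortelle,
Lasgouttes, Massouli\'e and Roberts~\cite{FFLMR}. These authors bound
max-min fairness by a simpler ``min'' policy, for which they derive
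heuristic mean field equations in large symmetrical networks with
exponential sizes. The case $L=2$ of the equations is analyzed
in~\cite{FL}. Numerical solutions for larger $L$ suggest that the
number of transfers on a link stays close to a value which grows like
$(1-\rho)^{-2}$ and like $\log L$. Logarithmic growth had appeared
before for a lightly loaded long route in the linear network~\cite{MR}.
These studies leave open whether such a law holds for the actual
process, whether it holds for max-min fairness itself, and whether a
better policy would escape it.

In the present paper we answer the three questions in the limit
$L\to\infty$, for homogeneous networks whose routes overlap weakly and
whose loads stay away from $0$ and $1$. The mean transfer time under
max-min fairness is asymptotic to $\sigma\log L/(C I(\rho))$, where
\[
 I(\rho)\egaldef\rho-1-\log\rho .
\]
Since $I(\rho)\sim(1-\rho)^2/2$ as $\rho\to1$, this accounts for both
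numerical observations. Our main finding is the converse. No policy
improves on this value to first order, and every policy which attains
it is asymptotically fair. Thus the advantage of size-based scheduling
on one link disappears on long routes. To our knowledge, neither the
formula nor the converse was known.

The upper bound uses the monotonicity of the min policy, observed
in~\cite{FFLMR}, and traces congestion back to its causes, in the
spirit of the witness trees of load balancing~\cite{Voc}. The lower
bound dominates all possible allocations by the partition function of a
loss network~\cite{KelL} with soft constraints. We estimate this
function by looking at one link given the others, an idea borrowed from
the occupancy method for the hard-core model~\cite{DJPR}. The outcome is
an effective bandwidth of the Chernoff type considered by
Hui~\cite{Hui} and Kelly~\cite{KelE}, which here constrains every
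policy. No chaos propagation hypothesis is needed.

Section~\ref{sec.model} describes the model and states the main
theorem. Section~\ref{sec.upper} bounds transfer times under fair
sharing, and Section~\ref{sec.lower} gives the lower bound for all
policies. Both allow unequal capacities and loads.
Section~\ref{sec.cons} combines the two bounds and derives the
dimensioning rule.

\section{Best-effort networks with long routes}\label{sec.model}

A network has a set $\cL$ of $N$ links, with capacities $C_\ell$, and a
finite set $\cR$ of routes, which are nonempty subsets of $\cL$.
Documents arrive on the routes according to independent Poisson
processes of rates $\lambda_r>0$. Their sizes are positive, independent
of one another and of the arrivals, and have on route $r$ an arbitrary
distribution of finite mean $\sigma_r$. We put
\[
 a_r\egaldef\lambda_r\sigma_r,\qquad
 a_\ell\egaldef\sum_{r\ni\ell}a_r,\qquad
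 a_{\ell\ell'}\egaldef\sum_{r\ni\ell,\ell'}a_r,\qquad
 \rho_\ell\egaldef\frac{a_\ell}{C_\ell}.
\]
A document $f$ has a route $r_f$, an arrival time $t_f$ and a size
$s_f$. We write $f\ni\ell$ when $\ell\in r_f$. The network is empty at
time $0$. The numbers of documents present at time $t$ on route $r$ and
on link $\ell$ are $x_r(t)$ and $X_\ell(t)$.

A \emph{policy} gives each document present a measurable rate
$w_f(t)\ge0$, subject to the capacity constraints
\begin{equation}\label{eq.capa}
 \sum_{f\ni\ell}w_f(t)\le C_\ell,\qquad\ell\in\cL .
\end{equation}
A document leaves when the integral of its rate reaches its size.
Nothing else is required: rates may depend on the sizes, on the whole
future of the arrival process and on additional randomness.

The \emph{min policy} uses the rates
$\min_{\ell\in r_f}C_\ell/X_\ell(t)$. Under \emph{max-min fairness},
each document crosses a saturated link on which no other document has a
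larger rate. Its rate is therefore at least the one that the min policy
would give it in the same state.

We do not assume that a policy has a stationary regime. For a
nonnegative process $y$ we write
\[
 \bar y\egaldef\lim_{n\to\infty}\frac1{t_n}\int_0^{t_n}\EE y(t)\,dt
 \in[0,\infty],
\]
along any sequence $t_n\to\infty$ for which the finitely many averages
under consideration converge. All results hold for every such sequence.
Following Little's law, the mean transfer time and the mean size are
\[
 T\egaldef\frac{\sum_r\bar x_r}{\sum_r\lambda_r},\qquad
 \sigma\egaldef\frac{\sum_ra_r}{\sum_r\lambda_r}.
\]

The topology will enter through the route lengths and the
\emph{overlap}
\[
 \Omega\egaldef\max_{\ell}\frac1{a_\ell^2}
     \sum_{r,r'\ni\ell}a_ra_{r'}|r\cap r'|
   =\max_\ell\sum_{\ell'}\Bigl(\frac{a_{\ell\ell'}}{a_\ell}\Bigr)^2 .
\]
This is the largest mean number of links shared by two routes through a
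given link, drawn independently in proportion to their traffic. We
consider a sequence of networks indexed by $L\to\infty$ such that, for
a constant $B$,
\begin{itemize}
\item[(H1)] $1\le C_\ell\le B$ and $1/B\le\rho_\ell\le1-1/B$ for every
link;
\item[(H2)] every route has at most $L$ links, and
$\sum_ra_r|r|\ge(L/B)\sum_ra_r$;
\item[(H3)] $\log\Omega/\log L\to0$.
\end{itemize}
The size distributions may vary with $L$ in any way. Throughout,
$\Lambda\egaldef\log L$. Note that (H1) and (H2) imply
\begin{equation}\label{eq.total}
 L\sum_ra_r\le B^2N .
\end{equation}

Here are four families which satisfy (H3). In each of them all routes
have $L$ links and carry the same traffic.
\begin{itemize}
\item \emph{Multistage stars.} There are $L$ groups of $n\ge L$ links,
and a route takes any one link from each group. Then
$\Omega=1+(L-1)/n\le2$. For $L=2$ this is the star of~\cite{FFLMR}.
\item \emph{Hypercubes}, as in~\cite{FFLMR}. Routes are the shortest
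directed paths of length $L$ in dimension $d\ge L$. A given link $i$
steps away from $\ell$ lies on a random route through $\ell$ with
probability at most $1/(i\binom{d-1}{i})\le1/(d-1)$. Hence
$\Omega\le2$.
\item \emph{Butterflies.} Two random routes through a link share their
link $i$ stages away with probability $2^{-i}$, so $\Omega\le3$.
\item \emph{Three-dimensional tori} of side larger than $2L$. Routes
are the paths of $L$ steps in the positive directions. Two such random
paths from the same point coincide after $i$ steps with probability
$O(1/i)$, so $\Omega=O(\log L)$.
\end{itemize}

\begin{theo}\label{theo.main}
Assume \textup{(H1)--(H3)}. Suppose that every route has exactly $L$
links and that $C_\ell I(\rho_\ell)$ has the same value $\gamma$ on all
links, as is the case when capacities and loads are equal. Let
$T^*\egaldef\sigma\log L/\gamma$. As $L\to\infty$:
\begin{enumerate}
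\item[(i)] under max-min fairness and under the min policy,
$T/T^*\to1$;
\item[(ii)] under any sequence of policies, $\liminf T/T^*\ge1$;
\item[(iii)] if $T/T^*\to1$, then for every $\alpha>0$ the long-run
mean number of documents present whose rate lies outside
$[1-\alpha,1+\alpha]\,\gamma/\log L$ is $o(\sum_r\bar x_r)$.
\end{enumerate}
\end{theo}

The proof is completed in Section~\ref{sec.cons}.

\section{Transfer times under fair sharing}\label{sec.upper}

Let $T_r(t,s)$ be the transfer time of a document of size $s$ added to
the input on route $r$ at time $t$. Since arrivals are Poisson, it has
the law of the transfer time of a regular document with these
characteristics. Define
\[
 m\egaldef\frac{\log L}{\min_\ell C_\ell I(\rho_\ell)} ,
\]
which is of order $\Lambda$ by (H1).

\begin{theo}\label{theo.upper}
Assume \textup{(H1)--(H3)}. Under max-min fairness and under the min
policy,
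\[
 \sup_{r,t,s}\frac{\EE T_r(t,s)}{s}\le(1+o(1))\,m .
\]
In particular $\bar x_r\le(1+o(1))\,m\,a_r$, uniformly in $r$.
\end{theo}

The value $m$ is easy to explain. If all documents were served at rate
$1/v$, the number present on link $\ell$ would be Poisson with mean
$a_\ell v$. It would exceed $C_\ell v$ with probability about
$\exp(-vC_\ell I(\rho_\ell))$, which falls below $1/L$ for $v>m$. The
difficulty is that congested links do exist, and the documents which
they delay can congest other links in turn. We first exclude very
strong congestion, and then work down to the level $m$.

\subsection{Monotonicity}

For an integer $j\ge0$, let $\cS_j$ be the system, fed by the same
input, in which documents on route $r$ are served at rate
$1/\max_{\ell\in r}V^j_\ell(t)$. Here
\[
 V^j_\ell(t)\egaldef\frac{X^j_\ell(t)+j}{C_\ell},
\]
and $X_\ell^j$ counts the documents of $\cS_j$ on link $\ell$. Thus
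$\cS_0$ is the min policy, and $\cS_j$ has $j$ permanent transfers on
each link. The next lemma is a pathwise form of
\cite[Theorem~1]{FFLMR}.

\begin{lem}\label{lem.mono}
No document leaves later under max-min fairness than in $\cS_0$. If at
most $n$ documents are added to the input of $\cS_j$, the new value of
$V^j_\ell(t)$ is at most the value of $V_\ell^{j+n}(t)$ for the
original input.
\end{lem}

\begin{proof}
Consider a system which serves each original document $f$ at a rate at
least $\min_{\ell\in r_f}C_\ell/(X_\ell+k)$, where $X_\ell$ counts the
original documents present. Suppose that, at some epoch, none of their
residual sizes exceeds the corresponding one in $\cS_k$. Those present
are then also present in $\cS_k$, and they are served at least as fast
until the next arrival or departure in either system. By induction over
these epochs, residual sizes stay ordered. Take $k=0$ for the first
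statement and $k=j+n$ for the second.
\end{proof}

We use this lemma together with the Mecke formula
\cite[Chapter~4]{LP}: for a Poisson process $\Pi$ of intensity $\nu$
and a measurable $G\ge0$,
\[
 \EE\sum_{f_1,\dots,f_n\in\Pi\text{ distinct}}G(f_1,\dots,f_n;\Pi)
 =\int\EE\,G(f_1,\dots,f_n;\Pi+f_1+\dots+f_n)\,d\nu^n .
\]

\subsection{A first bound on congestion}

The \emph{relative age} at time $t\ge t_f$ of a document $f$, present
or not, is $(t-t_f)/s_f$. The number of documents on route $r$ with
relative age less than $v$ is Poisson with mean at most $a_rv$. This is
all that we shall need about the size distributions, beyond their
finite means. Let $\Pi_{\ell,v}(t)$ be the number of documents through
$\ell$ of relative age less than $v$. Let $X^j_{\ell,v}(t)$ be the
number of those which are present in $\cS_j$ with relative age at least
$v$. Then
\begin{equation}\label{eq.split}
 X^j_\ell(t)\le\Pi_{\ell,v}(t)+X^j_{\ell,v}(t).
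\end{equation}

Fix $\epsilon\in(0,1)$. For a constant $\delta\in(0,\epsilon)$ and
$i\ge0$, put
\[
 g\egaldef1+\delta,\qquad c\egaldef1-1/g,\qquad
 v_i\egaldef(1+\epsilon)g^im,\qquad u_i\egaldef(1+\epsilon/2)g^i .
\]
With $\theta_\ell\egaldef\log(1/\rho_\ell)$, we have
\begin{equation}\label{eq.chernoff}
 \EE\, e^{\theta_\ell[\Pi_{\ell,v_{i+2}}(t)-(1-\delta)C_\ell v_i]}
 \le e^{-C_\ell v_i[(1-\delta)\theta_\ell-g^2(1-\rho_\ell)]}
 \le L^{-u_i},
\end{equation}
provided $\delta$ is small enough in terms of $\epsilon$ and $B$.
Indeed, the last bracket equals $I(\rho_\ell)$ when $\delta=0$. We fix
such a $\delta$.

The following observation relates old documents to past congestion.
\begin{itemize}
\item[($*$)] If $f$ is present in $\cS_j$ at time $t$, with relative
age at least $v_{k+1}$, then $\max_{\ell\in r_f}V_\ell^j>v_k$ during a
fraction at least $c$ of $[t_f,t]$.
\end{itemize}
Indeed, during the rest of this interval $f$ has a rate at least
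$1/v_k$, so the rest has length at most $v_ks_f\le(t-t_f)/g$.

Let $P_j(k)\egaldef\sup_{\ell,t}\PP(V^j_\ell(t)>v_k)$. Add a document
to the input of $\cS_j$, and consider a fixed time at which its
relative age is at least $v_{k+1}$. By ($*$), Lemma~\ref{lem.mono} and
Markov's inequality,
\begin{equation}\label{eq.tagged}
 \PP(\text{the added document is still present})\le LP_{j+1}(k)/c .
\end{equation}
Summing over the ranges $[v_{k+1},v_{k+2})$ of relative age, the Mecke
formula gives
\begin{equation}\label{eq.late}
 \EE X^j_{\ell,v_{i+1}}(t)\le\frac{BL}{c}\sum_{k\ge i}v_{k+2}P_{j+1}(k).
\end{equation}

\begin{lem}\label{lem.first}
Let $i_0$ satisfy $cu_{i_0}\ge2$. For $L$ large enough,
$P_j(i)\le2L^{-u_i}$ for all $i\ge i_0$ and $j\le i+\sqrt\Lambda$.
\end{lem}

\begin{proof}
Restrict the supremum in $P_j$ to $t\le t_0$, for an arbitrary finite
$t_0$. Then~(\ref{eq.late}) remains valid for $t\le t_0$. Let $\Theta$
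be the supremum of $P_j(i)L^{u_i}$ over the pairs $(i,j)$ of the
statement. For large $L$ all these pairs satisfy $j\le\delta v_i$. The
event $V_\ell^j(t)>v_i$ then requires more than $(1-\delta)v_i$
arrivals in $[0,t_0]$. Poisson tails decay faster than any exponential,
and $u_i$ is proportional to $v_i$, so $\Theta<\infty$.

By~(\ref{eq.split}), the same event implies
$\Pi_{\ell,v_{i+2}}(t)\ge(1-\delta)C_\ell v_i$ or
$X^j_{\ell,v_{i+2}}(t)\ge1$. From~(\ref{eq.chernoff})
and~(\ref{eq.late}),
\[
 P_j(i)L^{u_i}\le1+\Theta\,\frac{BL}c\sum_{k>i}v_{k+2}L^{u_i-u_k}.
\]
For $k>i$ we have $u_k-u_i\ge cu_k$. The coefficient of $\Theta$ is
therefore $O(\Lambda/L)$, uniformly in $i\ge i_0$ and $t_0$. Hence
$\Theta\le1+\Theta/2$ for large $L$, and $\Theta\le2$.
\end{proof}

\subsection{Propagation of congestion}

The factor $L$ in~(\ref{eq.late}) prevents this argument from reaching
the level $v_0$. We remove the loss with the help of (H3). Links which
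share much traffic with $\ell$ are few. The other links can delay many
documents of $\ell$ only if several of them are congested.

\begin{lem}\label{lem.sharp}
For every fixed $j$, $P_j(0)\le L^{-u_0+o(1)}$.
\end{lem}

\begin{proof}
For an integer $D\ge i_0$, define
\[
 M_D\egaldef u_D-1,\qquad
 M_i\egaldef(1-1/u_{i+1})M_{i+1}-1\quad(0\le i<D).
\]
Then $M_0\ge M_D\prod_{i\ge1}(1-1/u_i)-D$, and the infinite product is
positive. We may thus fix $D$ so that $M_0\ge u_0$. The $M_i$ are then
positive and increase with $i$. For $0\le h\le i\le D$, define the
events
\begin{align*}
 F_i^j(\ell,t)&\egaldef
   \{\Pi_{\ell,v_{i+2}}(t)+j\ge(1-\delta)C_\ell v_i\},\\
 \cE^j_{h,i}(\ell,t)&\egaldef
   \{V_\ell^j(t)>v_i\}\cup\bigcup_{h\le k<i}F_k^j(\ell,t).
\end{align*}
A family of links is \emph{separated} in a graph on $\cL$ if its
members are distinct and pairwise nonadjacent. We prove the following
claim by descending induction on $i$. The case $i=h=0$, $n=1$ is the
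lemma.

\medskip\noindent\emph{Claim.} There is a graph $G_i$ on $\cL$, of
maximal degree $L^{o(1)}$, such that for all fixed $n\ge1$, $j\ge0$ and
$h\le i$,
\begin{equation}\label{eq.claim}
 \PP\Bigl(\bigcap_{p=1}^n\cE^j_{h,i}(\ell_p,t_p)\Bigr)
 \le L^{-\min(nu_h,M_i)+o(1)},
\end{equation}
uniformly over the times $t_p$ and the families $(\ell_p)$ separated in
$G_i$.

\medskip
We shall use the fact that, by the definition of $\Omega$,
\begin{equation}\label{eq.near}
 \#\{\ell':a_{\ell\ell'}\ge\eta\}\le B^2\Omega/\eta^2,\qquad\eta>0 .
\end{equation}

\noindent\emph{The case $i=D$.} Join $\ell\ne\ell'$ in $G_D$ when
$a_{\ell\ell'}\ge1/\Lambda$. The degree is $L^{o(1)}$
by~(\ref{eq.near}) and (H3). Each event $\{V^j_{\ell_p}(t_p)>v_D\}$ has
probability at most $2L^{-u_D}$, by Lemma~\ref{lem.first}. If none of
them occurs, the intersection in~(\ref{eq.claim}) implies
$\bigcap_pF^j_{k_p}(\ell_p,t_p)$ for one of at most $D^n$ choices of
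$k_p\in[h,D)$. Let $\Pi_p$ be the Poisson count in the $p$th of these
events. The documents which appear in at least two counts have a mean
number at most $n^2v_{D+1}/\Lambda=O(1)$. Since
$e^{\theta_\ell}\le B$, the exponential formula for Poisson processes
gives
\[
 \log\EE e^{\sum_p\theta_{\ell_p}\Pi_p}
 \le\sum_p\log\EE e^{\theta_{\ell_p}\Pi_p}+O(1).
\]
By~(\ref{eq.chernoff}), each of these intersections has probability
$O(L^{-nu_h})$.

\medskip\noindent\emph{Construction of $G_i$.} Assume the claim for
$i+1$. Call \emph{ball} of a link the set formed by this link and its
neighbors in $G_{i+1}$. Let $\Delta=L^{o(1)}$ be the largest size of a
ball, and put
\[
 \eta\egaldef\frac1{\Delta\Lambda^2},\qquad
 \Gamma(\ell)\egaldef\{\ell\}\cup\{\ell':a_{\ell\ell'}\ge\eta\}.
\]
Join $\ell\neq\ell'$ in $G_i$ when a link of $\Gamma(\ell)$ is equal,
or adjacent in $G_{i+1}$, to a link of $\Gamma(\ell')$.
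By~(\ref{eq.near}), the sets $\Gamma(\ell)$ and the degrees of $G_i$
have size $L^{o(1)}$.

Fix $\ell$ and $t$. Call a document through $\ell$ \emph{recent} if its
relative age at $t$ is less than $v_{D+1}$. For such a document, let
$\kappa_f$ be the product of the counting measure on $r_f$ and the
uniform distribution on $[t_f,t]$. Its mass is at most $L$. Write
$\kappa_f=\kappa_f^{\rm near}+\kappa_f^{\rm far}$, according to whether
the link belongs to $\Gamma(\ell)$ or not. Let $\mathcal K$ be the
random set of pairs $(\ell',t')$ such that $V^j_{\ell'}(t')>v_{i+1}$.
Let $Q(\ell,t)$ be the event that
\begin{itemize}
\item[(a)] some document present on $\ell$ in $\cS_j$ at time $t$ is
not recent, or
\item[(b)] at least $\delta v_i$ recent documents satisfy
$\kappa_f^{\rm far}(\mathcal K)\ge c/2$.
\end{itemize}

\noindent\emph{Distant congestion.} We show that
\begin{equation}\label{eq.Q}
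 \PP(Q(\ell,t))\le L^{-M_i+o(1)}.
\end{equation}
Event (a) has probability at most $L^{-M_D+o(1)}$,
by~(\ref{eq.late}) and Lemma~\ref{lem.first}. For (b), put
$J\egaldef\lceil M_{i+1}/u_{i+1}\rceil$ and
$b\egaldef\lfloor\delta v_i/J\rfloor$, so that $b$ is of order
$\Lambda$.

For each link $k$, let $\mathcal B_k$ be its ball with $\Gamma(\ell)$
removed. The number of recent documents whose route meets
$\mathcal B_k$ is Poisson, with a mean $\mu_k$ such that
\[
 \mu_k\le v_{D+1}\Delta\eta=O(1/\Lambda),\qquad
 \sum_k\mu_k\le v_{D+1}\Delta\sum_{\ell'}a_{\ell\ell'}\le L^{1+o(1)}.
\]
The probability that one of these numbers reaches $b$ is at most
$\sum_k\mu_k^b$, which is smaller than any power of $1/L$. Suppose that
none does, and that (b) holds. Consider
\[
 \Sigma\egaldef\sum_{f_1,\dots,f_J}\int_{\mathcal K^J}
 \1\{\ell_1',\dots,\ell_J'\text{ are separated in }G_{i+1}\}
 \prod_{p=1}^J\kappa^{\rm far}_{f_p}(d\ell_p',dt_p'),
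\]
the sum being over distinct recent documents. Once $p<J$ documents and
their links have been chosen, fewer than $Jb\le\delta v_i$ recent
documents meet $\mathcal B_{\ell_1'}\cup\dots\cup\mathcal B_{\ell_p'}$,
and $f_1,\dots,f_p$ are among them. Some document counted in (b)
therefore avoids this union. It contributes at least $c/2$ to the next
integration. Hence $\Sigma\ge(c/2)^J$.

On the other hand, apply the Mecke formula, Lemma~\ref{lem.mono} and
the claim for $i+1$, with parameters $n=J$, $j+J$ and $h=i+1$. Since
$Ju_{i+1}\ge M_{i+1}$, we get
\[
 \EE\Sigma\le(Bv_{D+1}L)^JL^{-M_{i+1}+o(1)}\le L^{-M_i+o(1)}.
\]
Markov's inequality proves~(\ref{eq.Q}).

\medskip\noindent\emph{Nearby congestion.} Suppose that
$\cE^j_{h,i}(\ell,t)$ holds and $\cE^j_{h,i+1}(\ell,t)$ does not. Then
$V^j_\ell(t)>v_i$ and $F_i^j(\ell,t)$ fails, so
$X^j_{\ell,v_{i+2}}(t)>\delta v_i$ by~(\ref{eq.split}). Each of the
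documents counted here has $\kappa_f(\mathcal K)\ge c$ if it is recent,
by ($*$). Outside $Q(\ell,t)$ they are all recent, and one of them has
$\kappa_f^{\rm near}(\mathcal K)\ge c/2$. Consequently, outside
$Q(\ell,t)$,
\begin{equation}\label{eq.step}
 \1_{\cE^j_{h,i}(\ell,t)}\le\1_{\cE^j_{h,i+1}(\ell,t)}
 +\frac2c\sum_{f\text{ recent}}\int\1_{\cE^j_{h,i+1}(\ell',t')}\,
   \kappa_f^{\rm near}(d\ell',dt').
\end{equation}

Now take $\ell_1,\dots,\ell_n$ separated in $G_i$, and multiply the
right-hand sides of~(\ref{eq.step}) for the $n$ pairs $(\ell_p,t_p)$.
Expand the product, and sort its terms according to which documents
coincide. This gives a bounded number of sums over at most $n$ distinct
documents, to which the Mecke formula applies. Each document is
integrated against a measure of mass at most $Bv_{D+1}$, and each
$\kappa_f^{\rm near}$ has mass $L^{o(1)}$.

Adding at most $n$ documents raises each count $\Pi_{\ell,v}$ by at
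most $n$. By Lemma~\ref{lem.mono}, the integrand is thus at most the
probability of an event $\bigcap_p\cE^{j+n}_{h,i+1}(\ell_p',t_p')$ with
$\ell_p'\in\Gamma(\ell_p)$. The links $\ell'_p$ are separated in
$G_{i+1}$, by construction of $G_i$. The product therefore has
expectation at most $L^{-\min(nu_h,M_{i+1})+o(1)}$. Adding the $n$
probabilities~(\ref{eq.Q}) gives~(\ref{eq.claim}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo.upper}]
By Lemma~\ref{lem.mono} it suffices to consider $\cS_0$.
Inequality~(\ref{eq.tagged}) gives
\begin{equation}\label{eq.final}
 \frac{\EE T_r(t,s)}s\le v_1+\frac Lc\sum_{k\ge0}v_{k+2}P_1(k).
\end{equation}
For $k<i_0$ use $P_1(k)\le P_1(0)$ and Lemma~\ref{lem.sharp}, and for
$k\ge i_0$ use Lemma~\ref{lem.first}. The last term
of~(\ref{eq.final}) is then at most $L^{-\epsilon/2+o(1)}$. Since
$v_1\le(1+\epsilon)^2m$ and $\epsilon$ is arbitrary, the first
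statement follows. The second holds because $\int_0^tx_r$ is at most
the sum of the transfer times of the documents which arrive on $r$
before $t$.
\end{proof}

\section{A lower bound for all policies}\label{sec.lower}

We now show that hardly any link can hold fewer documents than its
load dictates, whatever the policy.

\begin{theo}\label{theo.lower}
Assume \textup{(H1)--(H3)}. Under any sequence of policies,
\[
 \frac1N\sum_{\ell\in\cL}
 \Bigl[\frac{\rho_\ell}{I(\rho_\ell)}-\frac{\bar X_\ell}{\log L}\Bigr]^+
 \longrightarrow0 .
\]
\end{theo}

The proof concerns mainly a single instant. We show that a document
sent at rate $w$ uses up more than $w$ of the capacity of each link,
and that this cost is a strictly convex function of $w$.

\subsection{Effective bandwidths}

For $W\ge0$, let $z(W)\ge1$ be the solution of $I(1/z)=W$, and put
$\psi(W)\egaldef Wz(W)$. With $\chi(z)\egaldef z\log z-z+1=zI(1/z)$, we
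have
\[
 \psi(W)=\chi(z(W)),\qquad
 \psi'(W)=\frac{z^2\log z}{z-1}\le z^2\quad\text{at }z=z(W).
\]
The derivative increases strictly, so $\psi$ is strictly convex, and
$\psi(0)=0$.

Fix $A>1$ and $\epsilon\in(0,1/2)$, and let
$\Lambda'\egaldef(1-2\epsilon)\Lambda$. Define
\[
 z_\ell(w)\egaldef\min\{z(\Lambda'w/C_\ell),A\},\qquad
 \varphi_\ell(w)\egaldef\frac{w\,z_\ell(w)}{C_\ell}.
\]
Thus $\Lambda'\varphi_\ell(w)=\min\{\psi(W),AW\}$ at
$W=\Lambda'w/C_\ell$. The function $\varphi_\ell$ is $A^2$-Lipschitz,
and
\begin{equation}\label{eq.phi}
 \varphi_\ell(w)\le Aw,\qquad
 \chi(z_\ell(w))\le\Lambda'\varphi_\ell(w).
\end{equation}
The next proposition says that, on average over links, the capacity
constraints still hold when $w$ is replaced by the larger
\emph{effective bandwidth} $C_\ell\varphi_\ell(w)$.

\begin{prop}\label{prop.eff}
Assume \textup{(H1)--(H3)} and fix $A$, $\epsilon$ and $K>0$. Place on
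the routes independent Poisson numbers of documents, with means at most
$K\Lambda a_r$. Let $(w_f)$ be random rates
satisfying~(\ref{eq.capa}), which may depend on the documents in any
way. For every deterministic $S\subset\cL$,
\[
 \EE\sum_{\ell\in S}\sum_{f\ni\ell}\varphi_\ell(w_f)
 \le(1+2\epsilon)|S|+o(1)\Bigl(N+L\,\EE\sum_fw_f\Bigr),
\]
where $o(1)$ is uniform in $S$, in the means and in the rates.
\end{prop}

\subsection{A loss network with soft constraints}

We first prove such an inequality for one particular random allocation.
Let $\cW$ be a set of multiples of $\Lambda^{-2}$ in $(0,B]$, so that
$|\cW|\le B\Lambda^2$. A \emph{configuration} $\omega$ is a finite
multiset of pairs $f=(r_f,w_f)\in\cR\times\cW$, with multiplicities
$\omega(f)$. Put
\[
 U_\ell(\omega)\egaldef\sum_{f\in\omega,\,f\ni\ell}w_f,\qquad
 H(\omega)\egaldef\sum_{\ell}[U_\ell(\omega)-C_\ell]^+ .
\]
Let $\zeta\egaldef\exp(\Lambda^{4/5})$ and
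$q\egaldef1/(\Omega\zeta^2\Lambda^5)$. Both $\zeta$ and $1/q$ are
$L^{o(1)}$. Given intensities $\mu(f)\ge0$, define
\[
 Z(\mu)\egaldef\sum_\omega e^{-qH(\omega)}
   \prod_f\frac{\mu(f)^{\omega(f)}}{\omega(f)!},
\]
and let $\PP_\mu$ be the law proportional to the terms of this sum. For
$q=\infty$ it would be the stationary law of a multirate loss network.
Here overload is allowed, at a small price.

\begin{lem}\label{lem.soft}
Uniformly over $S\subset\cL$, the sets $\cW$ and the intensities such
that $\mu(r,w)\le\zeta a_r$,
\[
 \EE_\mu\sum_{\ell\in S}\sum_{f\in\omega,\,f\ni\ell}\varphi_\ell(w_f)
 \le(1+\epsilon)|S|+o(N).
\]
\end{lem}

\begin{proof}
Call link $\ell$ \emph{overloaded} if
$U_\ell\ge(1+\epsilon/2)C_\ell$.

\medskip\noindent\emph{Overloaded links are rare.} Let
$|\mu|\egaldef\sum_f\mu(f)$, which is at most $NL^{-1+o(1)}$
by~(\ref{eq.total}). The empty configuration shows that $Z(\mu)\ge1$.
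By Jensen's inequality,
\[
 e^{q\EE_\mu H}\le\EE_\mu e^{qH}=e^{|\mu|}/Z(\mu)\le e^{|\mu|}.
\]
Each overloaded link contributes at least $\epsilon/2$ to $H$. Hence
\begin{equation}\label{eq.rare}
 \sum_\ell\PP_\mu(\ell\text{ is overloaded})
 \le\frac{2|\mu|}{\epsilon q}\le NL^{-1+o(1)} .
\end{equation}

\noindent\emph{One link given the others.} Fix $\ell$, write
$\omega=\omega'+\xi$, where $\xi$ consists of the pairs through $\ell$,
and condition on $\omega'$. For $f\ni\ell$, define
\[
 d(f)\egaldef H(\omega'+f)-H(\omega')\ge0,\qquad
 \hat\mu(f)\egaldef\mu(f)e^{-qd(f)},
\]
and let
\[
 R(\xi)\egaldef H(\omega'+\xi)-H(\omega')-\sum_{f\in\xi}d(f).
\]
With respect to the Poisson law of intensity $\hat\mu$, the conditional
law of $\xi$ has a density proportional to $e^{-qR(\xi)}$.

By convexity of $x\mapsto x^+$, adding a pair to $\xi$ cannot decrease
$R$. Since $R(\emptyset)=0$, we have $R\ge0$, and the density is at
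least $e^{-qR(\xi)}$. Moreover,
\begin{equation}\label{eq.carried}
 \EE_\mu[\xi(f)\mid\omega']
 =\hat\mu(f)\,\EE_\mu\bigl[e^{-q(R(\xi+f)-R(\xi))}\bigm|\omega'\bigr]
 \le\hat\mu(f).
\end{equation}
A link used by at most one element of $\xi$ contributes nothing to $R$,
and a link used by $n\ge2$ elements contributes at most
$Bn\le Bn(n-1)$. Summing over ordered pairs of distinct elements of
$\xi$, we get
\begin{equation}\label{eq.R}
 R(\xi)\le B\sum_{f\ne f'}|r_f\cap r_{f'}| .
\end{equation}

\noindent\emph{A large effective load makes overload likely.} Put
$\Phi_\ell\egaldef\sum_{f\ni\ell}\hat\mu(f)\varphi_\ell(w_f)$, a
function of $\omega'$. We claim that
\begin{equation}\label{eq.likely}
 \PP_\mu(\ell\text{ is overloaded}\mid\omega')\ge L^{-1+\epsilon-o(1)}
 \qquad\text{whenever }\Phi_\ell>1+\epsilon .
\end{equation}
Let $\tau\egaldef(1+\epsilon)/\Phi_\ell$. Write a Poisson configuration
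$\xi$ of intensity $\hat\mu$ as $\xi_1+\xi_2$, where $\xi_1$ and
$\xi_2$ are independent with intensities $\tau\hat\mu$ and
$(1-\tau)\hat\mu$. Let $\tilde\PP$ be the law obtained on multiplying
the intensity of $\xi_1$ by $z_f\egaldef z_\ell(w_f)$. The
log-likelihood ratio is
\[
 \Xi\egaldef\sum_{f\in\xi_1}\log z_f-\tau\sum_f\hat\mu(f)(z_f-1).
\]
Three estimates hold under $\tilde\PP$.
\begin{itemize}
\item The variable $U_\ell(\xi_1)$ has mean
$\tau\Phi_\ell C_\ell=(1+\epsilon)C_\ell$ and variance at most
$B(1+\epsilon)C_\ell$. By the one-sided Chebyshev inequality, $\ell$ is
overloaded with probability at least $c_0=c_0(\epsilon,B)>0$.
\item By~(\ref{eq.phi}), the mean of $\Xi$ is
$\tau\sum_f\hat\mu(f)\chi(z_f)\le(1+\epsilon)\Lambda'
\le(1-\epsilon)\Lambda$. Its variance
$\tau\sum_f\hat\mu(f)z_f\log^2z_f$ is $O(\Lambda)$, because
$z\log^2z/\chi(z)$ is bounded on $(1,A]$.
\item The intensity of $\xi$ is at most $A\mu$. By~(\ref{eq.R}), the
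mean of $qR$ is at most
$qB(A\zeta|\cW|)^2a_\ell^2\Omega=O(1/\Lambda)$.
\end{itemize}
Thus, for large $L$, with $\tilde\PP$-probability at least $c_0/2$ the
link is overloaded, $\Xi\le(1-\epsilon)\Lambda+\Lambda^{2/3}$ and
$qR\le1$. The conditional probability in~(\ref{eq.likely}) is at least
$\tilde\EE[e^{-\Xi-qR};\,\ell\text{ is overloaded}]$, and the claim
follows.

\medskip\noindent\emph{Conclusion.} Comparing~(\ref{eq.rare})
and~(\ref{eq.likely}), we find
\[
 \sum_\ell\PP_\mu(\Phi_\ell>1+\epsilon)\le NL^{-\epsilon+o(1)} .
\]
In all cases $\Phi_\ell\le AB^2\zeta|\cW|=L^{o(1)}$. Hence
$\sum_{\ell\in S}\EE_\mu\Phi_\ell\le(1+\epsilon)|S|+o(N)$.
By~(\ref{eq.carried}), this sum bounds the expectation in the
statement.
\end{proof}

\subsection{Arbitrary allocations}

\begin{proof}[Proof of Proposition~\ref{prop.eff}]
Adding documents of rate zero, we may assume that the means are
$\nu_r\egaldef K\Lambda a_r$. Round all rates down to multiples of
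$\Lambda^{-2}$. This preserves~(\ref{eq.capa}) and changes the
left-hand side by $O(N/\Lambda)$. We treat separately two ranges of
rates, each with its own parameter $\beta$:
\[
 (0,\Lambda^{-1/2}]\ \text{ with }\beta=\Lambda^{5/4},\qquad
 (\Lambda^{-1/2},B]\ \text{ with }\beta=\Lambda^{3/4}.
\]
Let $\cW$ be the set of multiples of $\Lambda^{-2}$ in one of these
ranges, and $\omega^*$ the configuration formed by the documents whose
rate is in $\cW$. Define
\[
 \phi(r,w)\egaldef\frac\beta L\sum_{\ell\in r\cap S}\varphi_\ell(w),
 \qquad\mu_0(r,w)\egaldef\Lambda^{-3}\nu_r,\qquad
 \mu\egaldef\mu_0e^{\phi},
\]
and $\phi(\omega)\egaldef\sum_{f\in\omega}\phi(f)$. In both ranges
$\phi(r,w)\le AB\Lambda^{3/4}$, so Lemma~\ref{lem.soft} applies to
$\mu$ for large $L$.

Consider all ways of selecting some of the Poisson documents and giving
them rates in $\cW$. Give to a choice which produces the configuration
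$\omega$ the weight $\Lambda^{-3|\omega|}e^{\phi(\omega)-qH(\omega)}$.
By the formula for the factorial moments of Poisson variables, the
total weight has expectation $Z(\mu)$. One of the choices produces
$\omega^*$, and $H(\omega^*)=0$. Jensen's inequality therefore gives
\[
 \EE\phi(\omega^*)-3\log\Lambda\;\EE|\omega^*|\le\log Z(\mu).
\]
This is the step which removes all dependence on how the rates were
chosen. Next, $Z(\mu_0)/Z(\mu)=\EE_\mu e^{-\phi(\omega)}$, so that
\[
 \log Z(\mu)\le\EE_\mu\phi(\omega)+\log Z(\mu_0)
 \le\EE_\mu\phi(\omega)+BK\sum_ra_r .
\]
Multiply by $L/\beta$, and use Lemma~\ref{lem.soft}
and~(\ref{eq.total}):
\begin{equation}\label{eq.range}
 \EE\sum_{\ell\in S}\sum_{f\in\omega^*,\,f\ni\ell}\varphi_\ell(w_f)
 \le(1+\epsilon)|S|+o(N)+\frac{3L\log\Lambda}{\beta}\,\EE|\omega^*| .
\end{equation}

In the first range, $\EE|\omega^*|\le\sum_r\nu_r=O(N\Lambda/L)$, and
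the last term is $o(N)$. In the second,
$|\omega^*|\le\Lambda^{1/2}\sum_fw_f$, and the last term is
$o(L)\,\EE\sum_fw_f$.

For the second range, apply~(\ref{eq.range}) with $A$ replaced by
$A'\egaldef A(1+\epsilon)/\epsilon$. Since $\Lambda'w/C_\ell\to\infty$
uniformly on this range, $\varphi_\ell(w)$ equals $Aw/C_\ell$ for large
$L$, and the new function equals $A'w/C_\ell$. After multiplication by
$A/A'$, the main term of the bound becomes $\epsilon|S|$. Adding the
two ranges proves the proposition.
\end{proof}

\subsection{Time averages}

We return to the dynamic network, under an arbitrary policy. Two facts
about the flow of data are needed.

First, if $\bar x_r<\infty$, the long-run mean service rate of route
$r$ is $a_r$. It is at most $a_r$ in any case. Conversely, for
$\eta\in(0,1)$ and large $n$, there is a time in $[(1-\eta)t_n,t_n]$ at
which $\EE x_r\le(\bar x_r+1)/\eta$. If $s$ denotes a size on route
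$r$, the mean volume not yet sent at that time is at most
\[
 s_0(\bar x_r+1)/\eta+\lambda_rt_n\EE[s;\,s>s_0]
\]
for every $s_0$. Divide by $t_n$ and let $n\to\infty$, then
$s_0\to\infty$ and $\eta\to0$.

Second, call a document \emph{old} when its relative age is at least
$K\Lambda$. A document of size $s$ which is served while old, before
time $t$, has been present for a duration at least $K\Lambda s$ within
$[0,t]$. Hence
\begin{equation}\label{eq.old}
 \text{the long-run mean rate given to old documents on }\ell
 \text{ is at most }\bar X_\ell/(K\Lambda).
\end{equation}

We now compare $\psi$ with its tangent $W\mapsto p_\ell W-b_\ell$ at
$W_\ell\egaldef I(\rho_\ell)$. Since $\psi(W_\ell)=W_\ell/\rho_\ell$,
\begin{equation}\label{eq.tangent}
 p_\ell\rho_\ell-1=b_\ell\,\rho_\ell/I(\rho_\ell).
\end{equation}
By (H1) and strict convexity, $p_\ell\le B^2$, and $b_\ell$ lies
between two positive constants which depend only on $B$. For
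$\alpha>0$, let $O_\ell(t)$ be the number of documents present on
$\ell$ such that $|\Lambda w_f(t)/(C_\ell W_\ell)-1|>\alpha$.

\begin{lem}\label{lem.average}
For each $\alpha>0$ there is a constant $c_\alpha>0$ with the following
property. For any sequence of policies and of sets $S\subset\cL$ such
that $\sum_{\ell\in S}\bar X_\ell=O(N\Lambda)$,
\[
 \sum_{\ell\in S}b_\ell
 \Bigl(\frac{\rho_\ell}{I(\rho_\ell)}-\frac{\bar X_\ell}\Lambda\Bigr)
 +\frac{c_\alpha}\Lambda\sum_{\ell\in S}\bar O_\ell\le o(N).
\]
\end{lem}

\begin{proof}
Take $A=B^2$. By strict convexity and compactness, there is
$c_\alpha>0$, depending only on $\alpha$ and $B$ and smaller than every
$b_\ell$, such that
\[
 \min\{\psi(W),AW\}\ge p_\ell W-b_\ell
   +c_\alpha\1\{|W/W_\ell-1|>\alpha/2\},\qquad W\ge0 .
\]
Use this at $W=\Lambda'w_f/C_\ell$. If $\epsilon$ is small enough, the
indicator equals $1$ for every document counted in $O_\ell$. For each
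document present on $\ell$, the quantity
\[
 \frac{p_\ell w_f}{C_\ell}-\frac{b_\ell}{\Lambda'}
 +\frac{c_\alpha}{\Lambda'}\1\{f\text{ is counted in }O_\ell\}
\]
is therefore at most $\varphi_\ell(w_f)$. For old documents we simply
bound it by $Aw_f$.

At each time, the documents which have arrived and are not old form a
Poisson family as in Proposition~\ref{prop.eff}; those which have left
have rate zero. Sum over the documents and over $\ell\in S$, take
expectations and average over time. The mean of $L\sum_fw_f$ is at most
$B^2N$, by~(\ref{eq.total}). Using the two facts above, we obtain
\[
 \sum_{\ell\in S}\Bigl(p_\ell\rho_\ell
   -\frac{b_\ell\bar X_\ell}{\Lambda'}
   +\frac{c_\alpha\bar O_\ell}{\Lambda'}\Bigr)
 \le(1+2\epsilon)|S|+o(N)+\frac{A}{K\Lambda}\sum_{\ell\in S}\bar X_\ell .
\]
By~(\ref{eq.tangent}), the expression in the statement is at most
$O(\epsilon+1/K)N+o(N)$. Let $L\to\infty$, then $\epsilon\to0$ and
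$K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo.lower}]
Apply Lemma~\ref{lem.average} to
$S=\{\ell:\bar X_\ell<\Lambda\rho_\ell/I(\rho_\ell)\}$, and recall that
the $b_\ell$ are bounded away from zero.
\end{proof}

\section{Optimality and dimensioning}\label{sec.cons}

\begin{proof}[Proof of Theorem~\ref{theo.main}]
Under the assumptions of the theorem, $m=\Lambda/\gamma$ and
$\rho_\ell/I(\rho_\ell)=a_\ell/\gamma$. Since each route has $L$ links,
\[
 \frac T{T^*}=\frac{\sum_r\bar x_r}{m\sum_ra_r}
 =\frac{\sum_\ell\bar X_\ell}{\Lambda\sum_\ell\rho_\ell/I(\rho_\ell)},
\]
and the last denominator is of order $N\Lambda$.
Theorem~\ref{theo.lower} gives (ii). Together with
Theorem~\ref{theo.upper}, this gives (i).

If $T/T^*\to1$, then
$\sum_\ell(\rho_\ell/I(\rho_\ell)-\bar X_\ell/\Lambda)=o(N)$. The
positive parts of these terms sum to $o(N)$, by
Theorem~\ref{theo.lower}, and hence so do their absolute values.
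Lemma~\ref{lem.average} with $S=\cL$ now yields
$\sum_\ell\bar O_\ell=o(N\Lambda)=o(\sum_\ell\bar X_\ell)$. Each
document is counted $L$ times on both sides, which proves (iii).
\end{proof}

Theorems~\ref{theo.upper} and~\ref{theo.lower} also apply when the
links are not evenly dimensioned. Suppose that every route is to have a
throughput $a_r/\bar x_r$ at least $w^*$, where $w^*$ is of order
$1/\log L$. Consider the rule
\begin{equation}\label{eq.rule}
 C_\ell\,I(\rho_\ell)\ge w^*\log L .
\end{equation}
Assume (H1)--(H3). If all links satisfy~(\ref{eq.rule}), max-min
fairness meets the target up to a factor $1-o(1)$. Conversely, if some
policy meets the target, then $\bar X_\ell\le a_\ell/w^*$ for every
link. By Theorem~\ref{theo.lower}, all but $o(N)$ links then
satisfy~(\ref{eq.rule}) up to a factor $1-o(1)$.

The quantity $\exp(-C_\ell I(\rho_\ell)/w^*)$ is the Chernoff estimate
of Erlang's blocking probability for $C_\ell/w^*$ circuits offered
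$a_\ell/w^*$ Erlangs. So~(\ref{eq.rule}) asks that each link be
dimensioned as if it carried calls of rate $w^*$, with blocking
probability $1/L$. This gives, on long routes, a connection with loss
networks of the kind sought in~\cite{FFLMR}. For a single link with
peak rate limits, an Erlang formula is given by Bonald and
Roberts~\cite{BR}.

\begin{remark}
The narrow distributions computed in~\cite{FFLMR} have a rigorous
counterpart. Under the assumptions of Theorem~\ref{theo.main}, for
max-min fairness or the min policy,
\[
 \frac1N\sum_\ell\overline{\Bigl|\frac{X_\ell}{\log L}
 -\frac{\rho_\ell}{I(\rho_\ell)}\Bigr|}\longrightarrow0 .
\]
Indeed, (\ref{eq.late}) and the estimate following~(\ref{eq.final})
give $\EE X^0_{\ell,v_1}(t)=o(1)$. By~(\ref{eq.split}) and
Lemma~\ref{lem.mono}, $\EE[X_\ell(t)-a_\ell v_1]^+=O(\sqrt\Lambda)$. As
$\epsilon$ is arbitrary, $\EE[X_\ell(t)-a_\ell m]^+=o(\Lambda)$. It
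remains to use $|y|=2y^+-y$ and Theorem~\ref{theo.lower}.
\end{remark}

\begin{remark}
Strict priorities lose more than a constant factor. In the setting of
Theorem~\ref{theo.main} with unit capacities, suppose that all rates
are $0$ or $1$, as under greedy priority to short documents. Then
$T/T^*\to\infty$. Otherwise $\sum_\ell\bar X_\ell=O(N\Lambda)$ along a
subsequence. Since $\varphi_\ell(1)=A$ for large $L$,
Proposition~\ref{prop.eff} and~(\ref{eq.old}) would give
$\sum_\ell\rho_\ell\le2N/A+O(N/K)+o(N)$ for all $A$ and $K$,
contradicting (H1).
\end{remark}

\begin{remark}
Some condition on the overlap is necessary. A single route through $L$
identical links has $\Omega=L$ and behaves as one link, with a transfer
time which does not depend on $L$.
\end{remark}

\section{Conclusions}

We have determined the first-order behavior of mean transfer times in
homogeneous best-effort networks with long, weakly overlapping routes.
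The formula depends on the document sizes only through their mean, and
on the topology only through the route length. It holds for the min
policy and for max-min fairness, and it is also the best that any
policy can achieve. The reason is that a document sent at rate $w$
effectively occupies a strictly convex function of $w$ on each of its
links, so that equal rates make the best use of capacity.

The results are limits as $L\to\infty$ with loads bounded away from
$1$, and we have given no rate of convergence. In particular, the
factor $2/(1-\rho)^2$ appears when $\rho\to1$ after $L\to\infty$.
Nothing is claimed about heavy traffic at a fixed route length, such as
the star with $L=2$. When $C_\ell I(\rho_\ell)$ varies across the
network, our two bounds need not match on each route, and the exact
throughput of a given route remains to be found. Finally, the lower
bound applies to proportional fairness, but our upper bound does not.
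It would be interesting to know whether that policy is also
asymptotically optimal on long routes.

\end{document}
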